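# The Landscape of Empirical Risk Beyond Uniform Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mei, Bai and Montanari proved that the gradient and Hessian of a non-convex empirical risk converge uniformly at rate $\sqrt{p\log n/n}$, for $p$ parameters and $n$ samples. They deduced that empirical and population critical points are in one-to-one correspondence once $n\gtrsim\kappa^2p\log n$, where $\kappa$ is the ratio of the Hessian noise to the least curvature near critical points.

We determine how many samples this correspondence needs under the same assumptions. For $\kappa\le p$ and at most $e^p$ population critical points, the answer is of order $\kappa^2p\log p/\log\kappa$: we prove this upper bound and, for $\kappa$ above a constant, a matching lower bound. So the logarithm disappears when $\kappa$ is any positive power of $p$, and it is unavoidable when $\kappa$ is a large constant. The upper bound does not follow from uniform convergence of the Hessian, whose optimal rate we also find and which needs $\kappa^2p\log p$ samples. Our main tool is a comparison inequality for an i.i.d. sample with a prescribed sum.

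## 1 Introduction

Let $Z_1,\dots,Z_n$ be i.i.d. data with law $P$, and let $\ell(\theta;z)$ be a smooth loss with $\theta\in\mathbb R^p$, $\|\theta\|_2\le r$. An M-estimator minimizes the empirical risk $\widehat R_n$ as a substitute for the population risk $R$:
$$\widehat R_n(\theta)=\frac1n\sum_{i=1}^n\ell(\theta;Z_i),\qquad R(\theta)=\mathbb E\,\ell(\theta;Z).$$
Without convexity, what a descent method finds depends on the critical points of $\widehat R_n$. One would therefore like to know when they reproduce those of $R$.

The general answer is due to Mei, Bai and Montanari [MBM18]. Suppose that the gradient and Hessian of the loss have noise levels $\tau$ and $\tau^2$, and that the Hessian has Lipschitz constant $\tau^3p^{c_h}$. Suppose also that the eigenvalues of $\nabla^2R$ are at least $\eta$ in absolute value wherever $\|\nabla R\|_2\le\varepsilon$. Then the critical points of the two risks match for $n\gtrsim(\tau^2/\varepsilon^2+\kappa^2)\,p\log n$, where $\kappa=2\vee(\tau^2/\eta)$. Their proof makes the two Hessians close everywhere.

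We show that this asks for more than is needed. In the following overview, $r\tau$, $c_h\ge6$ and the confidence level are fixed, $\varepsilon\asymp\eta/\tau$, $\kappa\le p$, and $R$ has at most $e^p$ critical points.

**Uniform convergence of gradient and Hessian.** The optimal rates are $\sqrt{p/n}$ for the gradient and $\sqrt{p\log p/n}$ for the Hessian (Theorems 1 and 3). Making the Hessians uniformly $\eta$-close thus costs $\kappa^2p\log p$ samples.

**Topology of the empirical risk.** Our main result, Theorem 2, gives the one-to-one correspondence as soon as
$$n\gtrsim\kappa^2\,p\,\frac{\log p}{\log\kappa}.\tag{1}$$
Corresponding points have the same index and are at distance $O((\tau/\eta)\sqrt{p/n})$. If the gradient of the loss has a bounded density, then $n\gtrsim\kappa^2p$ suffices.

**Optimality.** For $\kappa$ above a constant, (1) is sharp (Theorem 3). With fewer samples, the empirical risk can have a saddle and two global minima although $R(\theta)=\eta\|\theta\|_2^2/2$.

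**Applications.** In the classification and robust regression models of [MBM18], a number of samples linear in the dimension gives a unique critical point (Theorem 4).

### 1.1 Notations

The letters $C,c$ denote positive universal constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathsf B(a,s)$ for the closed ball, and $\mathsf B(s)=\mathsf B(0,s)$. We set $\|Y\|_{\psi_1}=\inf\{s:\mathbb Ee^{|Y|/s}\le2\}$. The integral of $f$ under $P$ is $Pf$ or $P[f]$, and $\mathrm{KL}$ is relative entropy.

For a tuple $S=(z_1,\dots,z_j)$ and a function $f$ of one data point, $f(S)$ denotes the **sum** $\sum_if(z_i)$. A *test* is a function $h$ with $Ph=0$ and $Pe^{|h|}\le2$. Throughout, $p\ge2$ and $\delta\in(0,1)$.

## 2 Related literature

*Uniform convergence of derivatives.* Foster, Sekhari and Sridharan [FSS18] gave dimension-free gradient bounds for structured losses. Xu and Zeevi [XZ20] used sub-exponential Hessian noise to chain and localize the gradient process. Theorem 1(a) and the localization step of Theorem 2 are variants of their argument. Zekhnini, Escande and Iutzeler [ZEI26] obtain parametric rates for global minimizers. These results locate critical points or minimizers but do not count them. For counting under the general assumptions used here, the best earlier bound we know is [MBM18, Theorem 2]. For nonsmooth losses, the correspondence can fail even as $n\to\infty$ [WDJ26].

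*Proportional asymptotics.* For Gaussian features and losses that depend on a few projections, the Kac–Rice formula gives precise information when $n\asymp p$ [MBB20, AMS25]. Montanari and Saeed [MS26] give conditions under which, above an explicit ratio $n/p$, all local minima share the same asymptotic properties. They expect uniqueness in that regime. Theorem 4 gives uniqueness for two such models with sub-Gaussian features, with an unspecified constant.

*Ideas used in the proofs.* Bounding the sensitivity of a random walk to one step by an entropy increment goes back to Kaimanovich and Vershik [KV83]; see also [BDKY15]. Replacing a tilted law by a short list of draws from it is in the spirit of Maurey's empirical method [Pis81]. Our main lower bound uses a mechanism known from adaptive data analysis [DFH+15]: accurately reported empirical means allow one to build an overfitted query. We have not seen the comparison inequality (Lemma 3) elsewhere.

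## 3 Uniform convergence and topology

We work under the assumptions of [MBM18]. As there, the loss is twice differentiable in $\theta$, and differentiation commutes with expectation.

**Assumption 1 (Gradient statistical noise).** For all $\theta\in\mathsf B(r)$ and $v\in\mathbb R^p$,
$$\mathbb E\exp\langle v,\nabla\ell(\theta;Z)-\nabla R(\theta)\rangle\le e^{\tau^2\|v\|^2/2}.$$

**Assumption 2 (Hessian statistical noise).** For all $\theta\in\mathsf B(r)$ and $\|v\|\le1$,
$$\|\langle v,(\nabla^2\ell(\theta;Z)-\nabla^2R(\theta))v\rangle\|_{\psi_1}\le\tau^2.$$

**Assumption 3 (Hessian regularity).** The Lipschitz constant $J(z)$ of $\nabla^2\ell(\cdot\,;z)$ on $\mathsf B(r)$ satisfies $\mathbb EJ(Z)\le J_*$.

In [MBM18] it is also required that $J_*\le\tau^3p^{c_h}$ and that $\nabla^2R$ be polynomially bounded at one point. We need neither condition, and keep the dependence on $J_*$ explicit.

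### 3.1 Uniform convergence

**Theorem 1.** *Let Assumptions 1–3 hold. Put*
$$N_g=p\log(e+r\tau)+\log\tfrac1\delta,\qquad A_h=e+\frac{rJ_*}{\tau^2},\qquad N_h=p\log A_h+\log\tfrac1\delta.$$
*Each of the following holds with probability at least $1-\delta$.*

*(a)* $\displaystyle\sup_{\mathsf B(r)}\|\nabla\widehat R_n-\nabla R\|\le C\tau\Big(\sqrt{N_g/n}+N_g/n\Big)$.

*(b)* $\displaystyle\sup_{\mathsf B(r)}\|\nabla^2\widehat R_n-\nabla^2R\|\le C\tau^2\Big(\sqrt{N_h/n}+\frac{p\log(A_h/\delta)}n\Big)$.

### 3.2 Correspondence of critical points

**Definition 1** ([MBM18]). The function $R$ is *$(\varepsilon,\eta)$-strongly Morse* if $\|\nabla R\|>\varepsilon$ on $\partial\mathsf B(r)$, and all eigenvalues of $\nabla^2R(\theta)$ have absolute value at least $\eta$ whenever $\|\nabla R(\theta)\|\le\varepsilon$.

The index of a critical point is the number of negative eigenvalues of its Hessian. Set
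$$\kappa=2\vee\frac{\tau^2}\eta,\qquad J=1\vee\frac{J_*}{\tau^3},\qquad\Lambda=\frac{\kappa pJ}\delta.$$

**Theorem 2.** *Let Assumptions 1–3 hold, and let $R$ be $(\varepsilon,\eta)$-strongly Morse with critical points $\theta^{(1)},\dots,\theta^{(k)}$. Suppose that*
$$n\ge C\Big(1\vee\frac{\tau^2}{\varepsilon^2}\Big)N_g,\tag{2}$$
$$n\ge C\kappa^2\Big(p\,\frac{\log\Lambda}{\log(\kappa\wedge p)}+\log\frac{k+1}\delta\Big).\tag{3}$$
*Then, with probability at least $1-\delta$, $\widehat R_n$ has exactly $k$ critical points in $\mathsf B(r)$. They can be labelled $\hat\theta^{(1)},\dots,\hat\theta^{(k)}$ so that, for each $a$:*

*(a) $\hat\theta^{(a)}$ has the same index as $\theta^{(a)}$, and all eigenvalues of $\nabla^2\widehat R_n(\hat\theta^{(a)})$ have absolute value at least $\eta/2$;*

*(b)* $\displaystyle\|\hat\theta^{(a)}-\theta^{(a)}\|\le\frac{C\tau}\eta\sqrt{\frac{p+\log(k/\delta)}n}$.

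*If $\nabla\ell(\theta;Z)$ has a Lebesgue density bounded by $(b_*/\tau)^p$ for every $\theta$, then (3) can be replaced by*
$$n\ge C\kappa^2\Big(p\log(e+b_*)+\log\frac{k+1}\delta+\log\log\Lambda\Big).\tag{4}$$

**Remark 1.** The critical points of $R$ are $2\eta/J_*$-separated, so $k\le(1+rJ_*/\eta)^p$. Hence, for $r\tau\ge1$, the sample size conditions of [MBM18, Theorems 1 and 2] imply (2) and (3) up to universal constants. Part (b) also removes their factor $\sqrt{\log n}$ and their extra condition $n\gtrsim\tau^2\eta^{-4}\sup\|\nabla^3R\|^2\,p\log n$.

Their theorem further states that $\widehat R_n$ is $(\varepsilon/2,\eta/2)$-strongly Morse. We do not claim this under (3). It follows from Theorem 1 under (2) and $n\ge C\kappa^2N_h+C\kappa p\log(A_h/\delta)$.

The idea of the proof is as follows. A union bound over a fine net charges the same amount to every net point. We instead charge each point in proportion to its probability of being nearly critical. That probability is computed under one auxiliary law, in which some data points are repeated many times. For any sample, at most $C^p$ net points are nearly critical and well behaved at all coarser scales, so the charges sum to at most $C^p$. The change of law leaves an additive error of about $(\kappa\wedge p)^{-cn/\kappa^2}$ per net point, and this produces the denominator in (3).

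### 3.3 Lower bounds

**Theorem 3.** *Let $p\ge C$, $r\tau\ge8$, $J_*\ge\tau^3$ and $n\ge1$. For each statement below there are a loss and a law $P$, possibly depending on $n$ and satisfying Assumptions 1–3, for which the statement holds with probability at least $1/2$.*

*(a)* $\sup\|\nabla\widehat R_n-\nabla R\|\ge c\tau\sqrt{1\wedge(p\log(r\tau)/n)}$.

*(b)* $\sup\|\nabla^2\widehat R_n-\nabla^2R\|\ge c\tau^2\sqrt{1\wedge(p\log A_h/n)}$.

*(c) If $\varepsilon\le c\tau$ and $n\le c(\tau/\varepsilon)^2p\log(r\tau)$, then $\|\nabla R\|\equiv2\varepsilon$ but $\widehat R_n$ has a critical point.*

*(d) If $\kappa\ge C$, $J\ge p^2\kappa^4$ and*
$$n\le c\,\kappa^2p\,\frac{\log J}{\log\kappa},$$
*then $R(\theta)=\eta\|\theta\|^2/2$, but $\widehat R_n$ has a saddle of index one and at least two global minimizers in the interior of $\mathsf B(r)$.*

Fix $\delta$. Parts (a) and (b) show that Theorem 1 is optimal, and part (c) does the same for (2). Part (d) shows that (3) is optimal up to a constant factor whenever $C\le\kappa\le p$, $J\ge p^2\kappa^4$ and $k\le e^p$. We make no optimality claim for (3) outside this range, or for the dependence on $\delta$.

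## 4 Applications

The example in Theorem 3(d) uses a Hessian that oscillates very quickly. Single-index losses cannot behave this way. Let $z=(y,x)$ with $x\in\mathbb R^p$, and let $\ell(\theta;z)=f(\langle\theta,x\rangle;y)$.

**Assumption 4 (Single-index model).** The first three derivatives of $f(\cdot\,;y)$ are bounded by $L_0$. The vector $X$ is centered and $\tau_0^2$-sub-Gaussian. For some $\theta_0\in\mathsf B(r/3)$ and $T_0>0$, we have $\langle\nabla R(\theta),\theta-\theta_0\rangle\ge T_0\|\theta-\theta_0\|^2$ on $\mathsf B(r)$.

This holds with dimension-free constants in two models of [MBM18]: binary classification with loss $(y-\sigma(\langle\theta,x\rangle))^2$, and robust regression with loss $\rho(y-\langle\theta,x\rangle)$. See Appendices E.1 and F.1 of the arXiv version.

**Theorem 4.** *Under Assumption 4 there are $C_1,C_2$, depending only on $(L_0,\tau_0,T_0,r,\delta)$, such that for $n\ge C_1p$ the following holds with probability at least $1-\delta$. The risk $\widehat R_n$ has exactly one critical point $\hat\theta$ in $\mathsf B(r)$, it is the global minimizer, and $\|\hat\theta-\theta_0\|\le C_2\sqrt{p/n}$.*

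The proof needs only Theorem 1(a) and a standard truncation. The simulations in [MBM18, Section 5.1] were read as suggesting a transition to uniqueness at roughly $p\log p$ samples. Theorem 4 shows that any such transition occurs at $O(p)$ samples.

## Appendix A. Some useful tools

**Nets.** A subset of a ball of radius $s$ in $\mathbb R^p$ has a $t$-separated $t$-net, and every $t$-separated subset has at most $(1+2s/t)^p$ points. Fix a symmetric $1/4$-net $V$ of the unit sphere with $|V|\le2\cdot9^p$. Then $\|x\|\le2\max_{v\in V}\langle v,x\rangle$, and $\|M\|\le2\max_{v\in V}|\langle v,Mv\rangle|$ for symmetric $M$.

**Bernstein's inequality** [BLM13, Theorem 2.10]. Suppose $Y$ is centered and $\mathbb E|Y|^q\le q!\,\sigma^2K^{q-2}/2$ for all $q\ge2$. Then the mean of $n$ independent copies has absolute value at most $\sigma\sqrt{2s/n}+Ks/n$ with probability at least $1-2e^{-s}$. In particular, for a test $h$ and an i.i.d. sample $S$ of size at most $n$,
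$$\mathbb P\big(h(S)\ge tun\big)\le e^{-ctnu^2}\qquad(t\ge1/2,\ 0<u\le1).\tag{5}$$

**Gradient increments.** By polarization, Assumption 2 gives $\|\langle v,(\nabla^2\ell-\nabla^2R)w\rangle\|_{\psi_1}\le\tau^2$ for unit vectors $v,w$. Integrating along a segment,
$$\big\|\langle v,(\nabla\ell-\nabla R)(\theta)-(\nabla\ell-\nabla R)(\theta')\rangle\big\|_{\psi_1}\le\tau^2\|\theta-\theta'\|.\tag{6}$$

**Sampling without replacement.** Let $Y$ consist of $j$ entries drawn without replacement from a fixed tuple $S$ of length $n'$. Then $\operatorname{Var}f(Y)\le(j/n')f^2(S)$. For $w\ge0$, Maclaurin's inequality states
$$\mathbb E\prod_{z\in Y}w(z)\le\big(w(S)/n'\big)^j.\tag{7}$$
Suppose that $n'\ge n/2$, $|uf|\le1$, $f(S)\le b\,un$ with $b\ge0$, and $f^2(S)\le18n$. Since $e^y\le1+y+y^2$ for $|y|\le1$, (7) gives
$$\mathbb Ee^{uf(Y)}\le\exp\{(2b+36)u^2j\}.\tag{8}$$

## Appendix B. Proof of Theorem 1

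### B.1 Uniform convergence of the gradient

Take nets of $\mathsf B(r)$ with radii $2^{-j}/\tau$, $j\ge0$. On the first net, Assumption 1 and a union bound over the net and $V$ bound the error by $C\tau\sqrt{N_g/n}$, with probability $1-\delta/2$.

Link each point of net $j+1$ to a nearest point of net $j$, and put $s_j=N_g+pj$. By (6) and Bernstein's inequality, with probability $1-2^{-j-2}\delta$ the error changes along every such link by at most $C\tau2^{-j}(\sqrt{s_j/n}+s_j/n)$. Summing over $j$ and using continuity proves (a).

The same proof applies to $\mathsf B(r)\cap\mathsf B(\theta,r')$, with $r'$ in place of $r$.

### B.2 Uniform convergence of the Hessian

Rescale so that $\tau=1$. Let $b_j=2^{j+1}N_h/p\ge2\log A_h$. Take nets of radii $re^{-b_j}$ and sizes at most $e^{2pb_j}$. On the first net the error is at most $C(\sqrt{N_h/n}+N_h/n)$, with probability $1-\delta/4$.

Let $Y$ be the increment of $\langle v,(\nabla^2\ell-\nabla^2R)v\rangle$ along a link from net $j+1$ to net $j$. Then $\|Y\|_{\psi_1}\le2$ and $\mathbb E|Y|\le2J_*re^{-b_j}\le2e^{-b_j/2}$. Therefore
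$$\mathbb E|Y|^q\le(\mathbb E|Y|\,\mathbb E|Y|^{2q-1})^{1/2}\le e^{-b_j/4}C^qq!.$$
With probability $1-2^{-j-3}\delta$, every such link thus contributes at most $C(e^{-b_j/8}\sqrt{pb_j/n}+pb_j/n)$.

Stop at the first $j$ with $b_j\ge\log(3A_h\sqrt{1+n/p}/\delta)$. By Markov's inequality, $\nabla^2\widehat R_n-\nabla^2R$ is $3J_*/\delta$-Lipschitz with probability $1-\delta/2$. Passing from the last net to the whole ball then costs at most $\sqrt{p/n}$.

The square-root terms sum to at most $C\sqrt{p/n}$. The linear terms grow geometrically and sum to at most $Cp\,(\log(A_h/\delta)+\log(1+n/p))/n$. Since $\log(1+x)\le\sqrt x$, part (b) follows. ∎

## Appendix C. Proof of Theorem 2

### C.1 Two structural lemmas

**Lemma 1.** *Let $R$ be $(\varepsilon,\eta)$-strongly Morse. Then $D=\{\|\nabla R\|<\varepsilon\}$ is a disjoint union of connected open sets $D_a\ni\theta^{(a)}$, $a\le k$. The map $\nabla R$ sends each $D_a$ diffeomorphically onto $\{\|y\|<\varepsilon\}$, with a $1/\eta$-Lipschitz inverse $\Theta_a$. The index of $\nabla^2R$ is constant on $D_a$.*

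*Proof.* The set $D$ avoids $\partial\mathsf B(r)$, so it is open. The map $\nabla R:D\to\{\|y\|<\varepsilon\}$ is a proper local diffeomorphism, hence a finite covering. The covering is trivial because the ball is simply connected. Each inverse branch has derivative $(\nabla^2R)^{-1}$ on a convex domain, which gives the Lipschitz bound. No eigenvalue vanishes on $D_a$, so the index is constant there. ∎

The second lemma bounds the cost of inserting prescribed points into a block of data. Let $m$ be even and $\alpha\in(0,1]$. Let $\phi$ and $\beta\ge0$ satisfy $P\phi=0$, $P\phi^2\le2$ and $|\beta\phi|\le1/2$, and put $\lambda=\alpha\beta$. With $*$ an extra symbol, define
$$\pi_\beta=(1-\alpha)\delta_*+\alpha(1+\beta\phi)P,\qquad K_*=P,\qquad K_w=\tfrac12(\delta_w+P).$$
For a list $W=(W_1,\dots,W_{m/2})$, put
$$K_W=K_{W_1}\otimes\dots\otimes K_{W_{m/2}}\otimes P^{m/2}.$$
Thus a block with law $K_W$ copies each entry of the list other than $*$ with probability $1/2$, and is otherwise fresh.

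**Lemma 2.** *Let $P^m(F)>0$. Let $\nu$ be the law of the first half $Y$ of a block drawn from $P^m(\cdot\mid F)$. For $W\sim\pi_\beta^{m/2}$,*
$$\mathbb E\log\frac{K_W(F)}{P^m(F)}\ge\frac\lambda2\,\nu[\phi(Y)]-\lambda^2m-6\alpha\,\mathrm{KL}(\nu\|P^{m/2}).$$

*Proof.* **Step 1.** *One coordinate.* Let $f$ be a density with respect to $P$. Put $\Psi=f\log f-f+1$ and $\mathsf D=P\Psi=\mathrm{KL}(fP\|P)$. We construct laws $K'_w$ such that
$$\int K'_w\,d\pi_\beta=fP,\qquad\int\mathrm{KL}(K'_w\|K_w)\,d\pi_\beta\le(1+6\alpha)\mathsf D-\frac\lambda2P[\phi f]+2\lambda^2.\tag{9}$$
Set $g=1+\beta\phi$, $t=(f\wedge1)/2$ and $\epsilon=\alpha P[gt]\le1/2$. Then $f'=(f-\alpha gt)/(1-\epsilon)$ is a density. Take
$$K'_*=f'P,\qquad K'_w=t(w)\delta_w+(1-t(w))f'P.$$
The identity in (9) is immediate.

The relative entropy of a coin with bias $t$ from a fair coin is at most $(1-2t)^2=(1-f)_+^2\le2\Psi$. By data processing, the second integral in (9) is therefore at most
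$$3\alpha\mathsf D+(1-\epsilon)P[f'\log f']=3\alpha\mathsf D+(1-\epsilon)\mathrm{KL}(f'P\|fP)+\mathsf D-\alpha P[gt\log f].$$
We have $t^2\le f/4$ and $f(t/f-1/2)^2=(f-1)_+^2/(4f)\le\Psi/2$. Bounding KL by the $\chi^2$ divergence,
$$(1-\epsilon)\mathrm{KL}(f'P\|fP)\le2\alpha^2P\big[f\,(gt/f-\tfrac12)^2\big]\le2\lambda^2+2\alpha^2\mathsf D.$$
Finally, $2t\log f\ge f-1-\Psi$. For $f\le1$ this follows from $\Psi\ge0$, and for $f\ge1$ from $f-1-\log f\le\Psi$. Hence $P[gt\log f]\ge\frac\beta2P[\phi f]-\frac34\mathsf D$, and (9) follows.

**Step 2.** *The whole block.* Given $W$, generate the coordinates in order. At coordinate $i$, let $f$ be its conditional density under $P^m(\cdot\mid F)$ given the coordinates already generated. Draw from the corresponding $K'_{W_i}$ if $i\le m/2$, and from $fP$ otherwise. Call the resulting law $K'_W$.

Since $W_i$ is independent of the earlier coordinates, $\mathbb EK'_W=P^m(\cdot\mid F)$. So $K'_W(F)=1$ almost surely, and $\log K_W(F)\ge-\mathrm{KL}(K'_W\|K_W)$. Now apply the chain rule and (9). The expected values of $\mathsf D$ sum to $-\log P^m(F)$ over all coordinates, and to $\mathrm{KL}(\nu\|P^{m/2})$ over the first half. ∎

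### C.2 A comparison inequality

For a family $\mathcal H$ of tests, write $|S|_{\mathcal H}=\max_{h\in\mathcal H}|h(S)|$, with value $0$ if $\mathcal H$ is empty.

**Lemma 3.** *There are universal constants $B_0,C_*\ge1$ and $c_*>0$ with the following property. Let $u>0$ and $N=nu^2$, and assume $B:=u^{-1}\wedge N\ge B_0$. There is a law $P^+$ on $n$-tuples, depending only on $(P,n,u)$, such that*
$$\begin{aligned}&P^n\big(x(S)\in\Sigma,\ |S|_{\mathcal H}\le un,\ h_0(S)\ge tun\big)\\&\qquad\le e^{-c_*tN}P^+\big(x(S)\in\Sigma,\ |S|_{\mathcal H}\le C_*un\big)+|\Sigma|\,B^{-c_*N}\end{aligned}$$
*for every measurable $\mathbb Z^p$-valued function $x$, every finite $\Sigma\subset\mathbb Z^p$, every family $\mathcal H$ of at most $e^N$ tests, every test $h_0$ and every $t\ge1$.*

*Proof.* It suffices to treat $\Sigma=\{s\}$. We may assume $\mathcal H=-\mathcal H$ and $|\mathcal H|\le2e^N$. Put $c_0=1/160$. We choose a small universal $\gamma>0$ in Step 5, and then take $B_0$ large. The symbol $o(1)$ denotes a quantity that tends to zero uniformly as $B_0\to\infty$.

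**Step 1.** *Definition of $P^+$.* Let $\mathcal M$ be the set of powers of two in $[nB^{-1/2},nB^{-1/4}]$, so that $|\mathcal M|\asymp\log B$. For $m\in\mathcal M$, put $L=\lfloor n/(2m)\rfloor$, $\alpha=1/L$ and $\mu=u^2m$. Then
$$B^{1/4}/4\le L\le B^{1/2}\le u^{-1/2},\qquad N/4\le L\mu\le N/2,\qquad\mu\ge\sqrt N.$$
Split an $n$-tuple into blocks $S_1,\dots,S_L$ of length $m$ and a remainder $S_{L+1}$. Define $P_m^+$ by drawing one list $W\sim\pi_0^{m/2}$ and then $S\sim K_W^L\otimes P^{n-Lm}$. All $L$ blocks copy from the same list. Let $P^+$ be the average of $P_m^+$ over $m\in\mathcal M$.

**Step 2.** *Truncation.* Put $T=u^{-1/4}$. For a test $h$, let $h^\flat=h\mathbf 1_{|h|\le T}$ and $h^\sharp=|h|\mathbf 1_{|h|>T}$. Then $Ph^2\le2$, and
$$Pe^{h^\sharp/2}\le1+2e^{-T/2}\le1+u/8,\qquad|Ph^\flat|\le u/4,\qquad Pe^{(h^\flat)^2/(2T)}\le1+8/T.$$
Let $\mathcal R$ be the event that $h_0(S)\le Bun$ and that
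$$h^\sharp(S)\le un/2,\qquad(h^\flat)^2(S)\le18n\qquad\text{for all }h\in\mathcal H\cup\{h_0\}.$$
Since $un\ge NB$, Chernoff's bound and (5) give $P^n(\mathcal R^c)\le e^{-cNB}$.

Let $\phi=h_0^\flat-Ph_0^\flat$. On $\mathcal R$ we have $|\phi(S)-h_0(S)|\le3un/4$ and $\phi^2(S)\le Cn$. Within $\mathcal R$, the event in the lemma is thus covered by at most $B+2$ sets
$$A=\mathcal R\cap\{x(S)=s,\ |S|_{\mathcal H}\le un,\ \omega un\le\phi(S)<(\omega+1)un\},$$
with $\omega\in t/4+\{0,1,2,\dots\}$. Put $H=\gamma N\log B$. The sets with $P^n(A)\le e^{-H}$, together with $\mathcal R^c$, contribute at most $B^{-c_*N}$. For each remaining set we will prove
$$P^n(A)\le e^{-c\omega N}P^+\big(x(S)=s,\ |S|_{\mathcal H}\le C_*un\big).\tag{10}$$
Summing over $\omega$ then gives the lemma. Fix such an $A$. It is invariant under permutations, so $Q=P^n(\cdot\mid A)$ is exchangeable.

**Step 3.** *Choice of the block length.* Let $E(i)$ be the relative entropy, with respect to $P^i$, of the law of $i$ coordinates under $Q$. It is nondecreasing in $i$, and $E(n)\le H$. The intervals $[n-m,n-m/2]$, $m\in\mathcal M$, have disjoint interiors. We can therefore fix $m\in\mathcal M$ with
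$$E(n-m/2)-E(n-m)\le C\gamma N.\tag{11}$$
Let $Y_l$ be the first half of $S_l$. By exchangeability and the chain rule, the left side of (11) is the expected relative entropy of the law of $Y_l$ given all coordinates outside $S_l$.

Let $v_l=P^n(A\mid S_1,\dots,S_l)$, defined at every point by integrating over the other coordinates. Under $Q$, the density of $S_l$ given $S_{<l}$ is $q_l=v_l/v_{l-1}$. For fixed $S_{<l}$, partition the possible values of $S_l$ into countably many cells according to the pair
$$\big(x(S_l),\,V_l\big),\qquad V_l=\lfloor-\log v_l\rfloor.$$
Let $F_l$ be the cell containing $S_l$. On each cell, $q_l$ varies by a factor of at most $e$. Hence $P^m(\cdot\mid F_l)\le e\,Q(\cdot\mid S_{<l},F_l)$.

Let $\nu_l$ and $\nu_l'$ be the laws of the first half of the block under these two measures. From $\nu_l\le e\nu_l'$ we get
$$\mathrm{KL}(\nu_l\|P^{m/2})\le e\,\mathrm{KL}(\nu_l'\|P^{m/2})+e+1.$$
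Because $x(S)=s$, the sum $x(S_l)$ is determined by the coordinates outside $S_l$. By convexity of KL, $\mathbb E_Q\mathrm{KL}(\nu'_l\|P^{m/2})$ is thus at most the left side of (11) plus the entropy of $V_l$. The nonnegative integer $V_l$ has mean at most $H$, since $\mathbb E_Q\log(v_l/v_0)\ge0$. Its entropy is therefore at most $1+\log(1+H)$. We obtain
$$\mathbb E_Q\mathrm{KL}(\nu_l\|P^{m/2})\le C\gamma N.\tag{12}$$

Given the unordered sample, $Y_l$ is drawn without replacement. So $\phi(Y_l)$ has conditional mean at least $\omega um/2$ and conditional variance at most $Cm$. Applying $\nu_l\le e\nu'_l$ to $(\omega um/2-\phi(Y))_+$ gives
$$\mathbb E_Q\,\nu_l[\phi(Y)]\ge\omega um/2-C\sqrt m.\tag{13}$$

**Step 4.** *A coupling that preserves the sum.* Put $\lambda=c_0u$ and $\beta=\lambda L$. Then $|\beta\phi|\le1/2$. Define a law $\mathbb Q$ as follows. Draw $S\sim Q$ and $W\sim\pi_\beta^{m/2}$ independently. Then draw $S'_l\sim K_W(\cdot\mid F_l)$ independently for $l\le L$, and set $S'_{L+1}=S_{L+1}$. This is well defined because $K_W\ge2^{-m}P^m$. By construction, $x(S')=s$. Put
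$$\xi_l=\frac{K_W(F_l)}{P^m(F_l)},\qquad\zeta_l=K_W[q_l],$$
where $q_l$ is viewed as a function of the $l$-th block.

Let $\mathbb P'$ be the law under which $W\sim\pi_\beta^{m/2}$ and $S'\sim K_W^L\otimes P^{n-Lm}$. For every $\Phi\ge0$,
$$P^n(A)\,\mathbb E_{\mathbb Q}\Big[\Phi(W,S')\prod_{l\le L}\xi_l\Big]\le\mathbb E_{\mathbb P'}\Phi(W,S').\tag{14}$$
Indeed, the left side equals
$$\int\Phi\,\mathbf 1_A(S)\prod_{l\le L}\Big(\frac{\mathbf 1\{S'_l\in F_l\}}{P^m(F_l)}K_W(dS_l')\Big)P^n(dS)\,\pi_\beta^{m/2}(dW).$$
Drop $\mathbf 1_A$ and integrate out $S_L,\dots,S_1$ in this order. Each integral is at most one.

Let $\mathcal F_l=\sigma(W,S_{\le l},S'_{\le l})$. Given $\mathcal F_{l-1}$, the block $S_l$ has density $q_l$. So for any nonnegative function $\psi$ of a block, possibly depending on $\mathcal F_{l-1}$,
$$\mathbb E_{\mathbb Q}[\xi_l\psi(S'_l)\mid\mathcal F_{l-1}]=\sum_{F:\,P^m(F)>0}P^m[q_l\mid F]\,K_W[\psi\mathbf 1_F]\le e\,K_W[\psi q_l].\tag{15}$$

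**Step 5.** *The gain in probability.* Put $a=c_0\omega/4$. Since $\omega\ge1/4$, we have $a\ge10c_0^2$. Lemma 2, (12) and (13) give
$$\mathbb E_{\mathbb Q}\log\xi_l\ge a\mu-C\sqrt\mu-c_0^2\mu-C\gamma\mu\ge(a-2c_0^2)\mu,$$
once $\gamma$ is small and $B_0$ is large.

For an upper bound, note that $\int K_w\,d\pi_\beta=(1+\lambda\phi/2)P$. By (7),
$$\mathbb E_{\mathbb Q}\zeta_l=\mathbb E_Q\prod_{z\in Y_l}\big(1+\lambda\phi(z)/2\big)\le e^{(a+c_0/4)\mu}.$$
By (15), $\mathbb E_{\mathbb Q}\xi_l\le e\,\mathbb E_{\mathbb Q}\zeta_l$. Define
$$U=\frac1{L\mu}\sum_l\log\xi_l-a,\qquad U'=\frac1{L\mu}\sum_l\log\zeta_l-a.$$
By the AM–GM inequality, $\mathbb Ee^{\mu U}$ and $\mathbb Ee^{\mu U'}$ are at most $e^{\mu/2}$. Hence $\mathbb Q(U'>1)=o(1)$ and $\mathbb E(U-1)_+=o(1)$. Also $\mathbb EU\ge-2c_0^2$, and
$$U\le-3c_0^2+2\cdot\mathbf 1\{U\ge-3c_0^2\}+(U-1)_+.$$
It follows that $\mathbb Q(U\ge-3c_0^2)\ge c_0^2/2-o(1)$.

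Let $I=\{i:W_i\ne*\}$. For a block $S_l$, write $S_{l,I}$ for its entries in $I$ and $S_{l,I^c}$ for all its other entries. Each of the following holds with $\mathbb Q$-probability $1-o(1)$, by Markov's inequality and a union bound.

1. The ratio $\Gamma=d\pi_\beta^{m/2}/d\pi_0^{m/2}$ satisfies $\Gamma(W)\le e^{2c_0^2L\mu}$. Indeed, its mean is $(1+\alpha\beta^2P\phi^2)^{m/2}\le e^{c_0^2L\mu}$.
2. $|h^\flat(S_{\le l})|\le23un$ for all $h\in\mathcal H$ and $l\le L$. Indeed, $|h^\flat(S)|\le2un$ on $A$, so (8) gives $\mathbb Ee^{uh^\flat(S_{\le l})}\le e^{20N}$.
3. $M_h(W):=K_W[\exp(uL\,h^\flat(S_{1,I}))]\le e^{3N}$ for all $h\in\mathcal H$. Indeed, $uLT\le1$, so
$$\mathbb EM_h=\Big(1+\alpha P\big[(1+\beta\phi/2)(e^{uLh^\flat}-1)\big]\Big)^{m/2}\le(1+4\alpha u^2L^2)^{m/2}\le e^N.$$

Let $G$ be the intersection of these three events with $\{U\ge-3c_0^2,\ U'\le1\}$. Then $\mathbb Q(G)\ge c_0^2/3$, and on $G$,
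$$\prod_l\xi_l\ge1,\qquad\prod_l\frac{\xi_l}{\zeta_l}\ge e^{-N},\qquad\frac{\prod_l\xi_l}{\Gamma(W)}\ge e^{aL\mu/2}.\tag{16}$$

**Step 6.** *The new sample still passes the tests.* We treat three contributions to $h(S')$ separately.

First consider the entries in $I$. Under $\mathbb P'$ the blocks are independent given $W$. If $W$ satisfies item 3, then for every $\mathcal L\subseteq\{1,\dots,L\}$,
$$\mathbb P'\Big(\sum_{l\in\mathcal L}h^\flat(S'_{l,I})>4un\Bigm|W\Big)\le e^{3NL-4NL}.$$

Next consider the tails. Under $\mathbb P'$ a single block has independent coordinates with densities at most $2$. Hence $\mathbb P'(h^\sharp(S'_l)>um)\le e^{-um/4}\le e^{-NL/16}$.

By (14) and (16), $\mathbb Q(G\cap\mathcal E)\le e^H\mathbb P'(\mathcal E)$ for every event $\mathcal E$ determined by $(W,S')$. Moreover $H=o(NL)$. So on $G$, outside a set of $\mathbb Q$-probability $o(1)$,
$$\Big|\sum_{l\in\mathcal L}h^\flat(S'_{l,I})\Big|\le4un,\qquad h^\sharp(S'_l)\le um\qquad\text{for all }h\in\mathcal H,\ \mathcal L,\ l\le L.\tag{17}$$

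Finally consider the entries outside $I$. Fix $h\in\mathcal H$ and put
$$\psi_l=\exp\big(uh^\flat(S'_{l,I^c})\big)\,\mathbf 1\big\{|h^\flat(S_{<l})|\le23un,\ |h^\flat(S'_{l,I})|\le4un\big\}.$$
We claim that $K_W[\psi_lq_l]\le e^{C\mu}\zeta_l$. To see this, write $v_l$ as an integral of $\mathbf 1_A$, and fix $S_{<l}$ and $S'_{l,I}$. The remaining coordinates, at least $n/2$ in number, are integrated against a power of $P$ over a permutation-invariant section of $A$. When the indicator in $\psi_l$ equals one, their $h^\flat$-sum on this section is at most $29un$, and their $(h^\flat)^2$-sum is at most $18n$. Averaging over permutations and applying (8) proves the claim.

The variable $\zeta_l$ is $\mathcal F_{l-1}$-measurable. Iterating (15) therefore gives
$$\mathbb E_{\mathbb Q}\prod_l\frac{\xi_l\psi_l}{\zeta_l}\le e^{CN}.$$
On $G$, when (17) holds, all the indicators equal one and $\prod_l\xi_l/\zeta_l\ge e^{-N}$. By Markov's inequality and a union bound, we then have $\sum_lh^\flat(S'_{l,I^c})\le Cun$ for all $h\in\mathcal H$, outside a further set of probability $o(1)$.

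The remainder satisfies $h(S_{L+1})\le26un$ by item 2 and the definition of $A$. Adding the contributions and using $\mathcal H=-\mathcal H$,
$$\mathbb Q\big(G\cap\{|S'|_{\mathcal H}\le C_*un\}\big)\ge c_0^2/4.$$

**Step 7.** *Conclusion.* Apply (14) with $\Phi=\mathbf 1\{x(S')=s,\ |S'|_{\mathcal H}\le C_*un\}/\Gamma(W)$. By (16),
$$P_m^+\big(x(S)=s,\ |S|_{\mathcal H}\le C_*un\big)\ge\frac{c_0^2}4\,e^{c_0\omega N/32}\,P^n(A).$$
Since $P^+\ge P_m^+/|\mathcal M|$ and $|\mathcal M|\le C\log N$, this proves (10). ∎

### C.3 Proof of the theorem

We may assume $J_*=J\tau^3$. Put
$$c_1=\frac1{120C_*}\wedge\frac1{B_0},\qquad u=\frac{c_1}\kappa,\qquad N=nu^2.$$
Under either (3) or (4), $N/p$ exceeds any prescribed universal constant. In particular, $B=u^{-1}\wedge N\ge B_0\vee(\kappa\wedge p)$.

**Step 1.** *Existence and localization.* By (2) and Theorem 1(a), $\sup\|\nabla\widehat R_n-\nabla R\|\le\varepsilon/2$ with probability $1-\delta/4$. All critical points of $\widehat R_n$ then lie in the sets $\Theta_a(\mathsf B(\varepsilon/2))$ of Lemma 1. This settles the case $k=0$.

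Fix $a$, write $\Theta=\Theta_a$, and set
$$X_y(z)=\nabla\ell(\Theta(y);z)-y,\qquad g(y)=X_y(S)/n,$$
where $S$ is the sample. Then $\nabla\widehat R_n(\Theta(y))=y+g(y)$. We call $y$ a *root* if $y+g(y)=0$. The map $-g$ sends $\mathsf B(\varepsilon/2)$ into itself, so a root exists by Brouwer's theorem.

Let $N_1=p+\log(k/\delta)$. Apply Section B.1 on the balls $\mathsf B(\theta^{(a)},2^i/\tau)$. With probability $1-\delta/4$, for all $a$ and all $i\ge0$, the gradient error on this ball is at most $C\tau(1+i)\sqrt{N_1/n}$. For a root $y$, take the least $i$ whose ball contains $\Theta(y)$. Then
$$\eta\|\Theta(y)-\theta^{(a)}\|\le\|y\|\le C\tau(1+i)\sqrt{N_1/n}\le\frac{(1+i)\tau}{2\kappa}\le\frac{2^{i-1}\eta}\tau.$$
Minimality forces $i=0$. So every root satisfies the bound in (b) and lies in $\mathsf B(\rho)$, where $\rho=(\varepsilon/2)\wedge(\tau/\kappa)$.

By Markov's inequality, with probability $1-\delta/4$ the map $\Delta=\nabla^2\widehat R_n-\nabla^2R$ is $8J_*/\delta$-Lipschitz. Let $\Omega$ be the intersection of the three events in this step.

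**Step 2.** *A tree of tests.* Put $\rho_j=2^{-j}\rho$. Let $j_*\ge1$ be the least integer with $\rho_{j_*}\le\delta\eta^2/(700J_*)$. Then $2^{j_*}\le C\Lambda$.

For $j\le j_*$, let $\mathcal N_j$ be a $\rho_j$-separated $\rho_j$-net of $\mathsf B(\rho)$. Its points are the nodes of level $j$. The parent of a node of level $j+1$ is a nearest node of level $j$. All descendants of a node of level $j$ lie within $2\rho_j$ of it.

Attach to a node $y$ of level $j<j_*$ the functions
$$\frac{\langle v,X_{y'}-X_y\rangle}{6\kappa\rho_j},\qquad v\in V,\quad y'\in\mathcal N_j\cup\mathcal N_{j+1},\quad\|y'-y\|\le6\rho_j.$$
Attach to a node $y$ of level $j_*$, called a leaf, the functions $\pm\langle v,(\nabla^2\ell-\nabla^2R)(\Theta(y))v\rangle/\tau^2$, $v\in V$. These are all tests, by (6), Lemma 1 and Assumption 2. Each node has at most $C^p$ of them, and they come in opposite pairs.

The *score* $d$ of a node is the maximum of $h(S)/(un)$ over its tests. For an inner node with $y'$ as above, and for a leaf, we have respectively
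$$\|g(y')-g(y)\|\le12c_1d\,\rho_j,\qquad\|\Delta(\Theta(y))\|\le2c_1d\,\eta.\tag{18}$$
On $\Omega$, a leaf $y$ of score $d$ satisfies $\|\Delta\|\le(2c_1d+\frac14)\eta$ on $\mathsf B(r)\cap\mathsf B(\Theta(y),21\rho_{j_*}/\eta)$. Consequently,
$$g\text{ is }(2c_1d+\tfrac14)\text{-Lipschitz on }\mathsf B(\rho)\cap\mathsf B(y,21\rho_{j_*}).\tag{19}$$

**Step 3.** *A deterministic count.* Call a node $y$ of level $j$ a *candidate* if $\|y+g(y)\|\le5\rho_j$ and all its strict ancestors have score at most $C_*$. We claim that, for **every** $n$-tuple $S$, any two candidates of level $j$ are within $20\rho_j$ of each other. In particular there are at most $41^p$ of them.

Let $y,y'$ be candidates at distance $s>2\rho_j$, and choose $i<j$ with $\rho_i<s\le2\rho_i$. Their ancestors of level $i$ are within $6\rho_i$ of each other. Apply (18) along both lines of ancestors and between these two nodes. Since $12c_1C_*\le1/10$,
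$$\|g(y)-g(y')\|\le(2+1+2)\rho_i/10\le s/2.$$
Thus $s\le10\rho_j+s/2$, which proves the claim.

**Step 4.** *The first scale with a large score.* Work on $\Omega$, and let $y^*$ be a root. Let $y_{j_*}$ be a nearest leaf, $y_j$ its ancestors, and $d_j$ their scores. Define
$$\bar d_j=\max_{j\le i\le j_*}2^{-(i-j)/2}d_i.$$
If $\bar d_j\le1$, then (18) and (19) give
$$\|y_j+g(y_j)\|\le\|y_j-y^*\|+\|g(y_j)-g(y^*)\|\le2\rho_j+12c_1\sum_{i=j}^{j_*}d_i\rho_i+\frac{\rho_{j_*}}4\le3\rho_j.\tag{20}$$

Suppose that some $d_i>1$. Then either $\bar d_0>1$, or there is a first $j$ with $\bar d_j\le1<\bar d_{j+1}$.

In the first case, some test at some level $i$ has $h(S)>2^{i/2}un$. By (5), this has probability at most $\sum_i(C2^i)^pe^{-c2^{i/2}N}\le e^{-cN}$.

In the second case, one of the following events $\mathcal E(j,y,q,h_0)$ occurs. Here $y\in\mathcal N_j$, $q\ge1$, $h_0$ is a test of a descendant of $y$ at level $j+q$, and $\mathcal H_y$ collects the tests of the strict ancestors of $y$:
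$$\mathcal E(j,y,q,h_0)=\big\{\|y+g(y)\|\le3\rho_j,\ \ |S|_{\mathcal H_y}\le un,\ \ h_0(S)\ge2^{(q-1)/2}un\big\}.$$
For given $(j,y,q)$ there are at most $(C2^q)^p$ choices of $h_0$. We next show that
$$\sum_{j,y,q,h_0}P^n\big(\mathcal E(j,y,q,h_0)\big)\le(j_*+1)e^{-cN}.\tag{21}$$

**Step 5.** *Proof of (21) under (3).* Here $j_*\le C\log\Lambda\le N$, so $|\mathcal H_y|\le j_*C^p\le e^N$. Rounding coordinatewise, put
$$x=\lfloor\sqrt p\,X_y/\rho_j\rfloor,\qquad\Sigma=\Big\{s\in\mathbb Z^p:\Big\|y+\frac{\rho_js}{n\sqrt p}\Big\|\le4\rho_j\Big\}.$$
Then $|\Sigma|\le(9n\sqrt p)^p$, and for every $S$,
$$\|y+g(y)\|\le3\rho_j\ \Longrightarrow\ x(S)\in\Sigma\ \Longrightarrow\ \|y+g(y)\|\le5\rho_j.$$
Lemma 3 yields
$$P^n\big(\mathcal E(j,y,q,h_0)\big)\le e^{-c_*2^{(q-1)/2}N}P^+(y\text{ is a candidate})+(9n\sqrt p)^pB^{-c_*N}.$$
The law $P^+$ does not depend on $y$. By Step 3, $\sum_{y\in\mathcal N_j}P^+(y\text{ is a candidate})\le41^p$. The first terms therefore sum to at most
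$$j_*41^p\sum_{q\ge1}(C2^q)^pe^{-c_*2^{(q-1)/2}N}\le j_*e^{-cN}.$$
There are at most $j_*(C2^{j_*})^p$ events in all, and $n\le C\Lambda^2N/p$. So the second terms sum to at most
$$\exp\big\{Cp\log\Lambda+Cp\log(N/p)-c_*N\log B\big\}.$$
By (3) and $B\ge\kappa\wedge p$, this is at most $e^{-cN}$.

**Step 6.** *Proof of (21) under (4).* Bobkov and Chistyakov [BC14, Theorem 1] prove that independent random vectors in $\mathbb R^p$ satisfy
$$M\Big(\sum_iX_i\Big)^{-2/p}\ge e^{-1}\sum_iM(X_i)^{-2/p},$$
where $M$ denotes the essential supremum of the density.

Split the sample into two parts, each of size at least $n/3$. On $\mathcal E(j,y,q,h_0)$, one part has $h_0$-sum at least $2^{(q-1)/2}un/2$. Given that part, the $X_y$-sum of the other part must lie in a fixed ball of radius $3n\rho_j$, whose volume is at most $(Cn\rho_j/\sqrt p)^p$. By (5) and the density bound,
$$P^n\big(\mathcal E(j,y,q,h_0)\big)\le2e^{-c2^{(q-1)/2}N}\Big(\frac{Cb_*\rho_j}\tau\sqrt{\frac np}\Big)^p.$$
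Since $|\mathcal N_j|\le(3\rho/\rho_j)^p$ and $\rho\le\tau/\kappa$, the last factor sums over $y$ to at most $(Cb_*\sqrt{N/p})^p$. As $N\ge Cp\log(e+b_*)$, summing over $h_0$, $q$ and $j$ gives (21).

**Step 7.** *Conclusion.* Either (3) or (4) implies $k(j_*+2)e^{-cN}\le\delta/4$. Hence, with probability at least $1-\delta$, the event $\Omega$ holds and, for every $a$ and every root, all the scores $d_j$ are at most one.

By (20), the leaf chosen for any root is then a candidate. By Step 3, any two roots lie within $21\rho_{j_*}$ of one such leaf. By (19), $g$ is $1/2$-Lipschitz there, so the two roots coincide. Thus each $D_a$ contains exactly one critical point $\hat\theta^{(a)}$.

Step 2 also gives $\|\Delta(\hat\theta^{(a)})\|\le\eta/2$. Weyl's inequality and Lemma 1 now prove (a). Part (b) was proved in Step 1. ∎

## Appendix D. Proof of Theorem 3

Rescale so that $\tau=1$ and $J_*=J$.

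### D.1 Parts (a), (b) and (c)

Let $\chi(x)=c(1-\|x\|^2)_+^4$, with a universal $c$ so small that the first three derivatives of $\chi$ have norm at most $1/2$. For $s\in[1/J,1]$, choose $2s$-separated points $\theta_1,\dots,\theta_M\in\mathsf B(r/2)$ with $M\ge(r/4s)^p$. Let $Z$ be uniform on $\{\pm1\}^M$, let $R$ be linear, and put
$$\ell(\theta;z)=R(\theta)+s^2\sum_{j\le M}z_j\,\chi\big((\theta-\theta_j)/s\big).$$
The bumps do not overlap, so Assumptions 1–3 hold.

The sample means $\bar z_j$ are independent, and $\mathbb P(\bar z_j\ge t)\ge ce^{-Cnt^2}$ for $t\in[0,1]$ by the standard lower bound on binomial tails. So with probability at least $1/2$, some $j$ has $\bar z_j\ge c\sqrt{1\wedge(\log M/n)}$. On that bump the gradient error reaches $cs\bar z_j$ and the Hessian error reaches $c\bar z_j$. Taking $s=1$ gives (a), and taking $s=1/J$ gives (b).

For (c), take $s=1$ and $\|\nabla R\|=2\varepsilon$. The hypotheses ensure $\bar z_j\chi(0)>2\varepsilon$. The maximum of $\widehat R_n$ over $\mathsf B(\theta_j,1)$ is then attained in the interior, at a critical point.

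### D.2 Part (d)

**Step 1.** *The loss.* Write the parameter as $(\vartheta,w)\in\mathbb R^{p-1}\times\mathbb R$. Here $\eta=1/\kappa$. Put
$$b=\lfloor\kappa/40\rfloor,\qquad T=\Big\lceil\frac{\log J}{2\log\kappa}\Big\rceil\ge2,\qquad K=(p-1)T,\qquad\omega_t=2\pi nb^{t-1},\qquad\omega=\omega_T.$$
The hypothesis gives $n\le c'b^2K$, with $c'$ as small as we wish. Let $z=(a,t,\sigma)$ be uniform on $[p-1]\times[T]\times\{\pm1\}$, and define
$$\ell(\vartheta,w;z)=\frac\eta2(\|\vartheta\|^2+w^2)-\sigma\eta b^{-t}\vartheta_a-\frac{\sigma}{20\omega^2}\sin(\omega_t\vartheta_a)(1-\cos\omega w).$$
The population risk is the first term. The gradient noise is symmetric and has norm at most $1$. The Hessian noise has norm at most $1/5$. The third derivative has norm at most
$$\omega\le2\pi c'pTb^{T+1}\le p\kappa^{T+1}\le p\kappa^2\sqrt J\le J.$$
So Assumptions 1–3 hold.

**Step 2.** *A critical point whose digits record the sample.* Let $N_{a,t}$ be the sum of the signs $\sigma_i$ over the samples with label $(a,t)$. Put
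$$\hat\vartheta_a=\frac1n\sum_tb^{-t}N_{a,t},\qquad\bar h(\vartheta)=\frac1n\sum_{a,t}N_{a,t}\sin(\omega_t\vartheta_a).$$
Then $\|\hat\vartheta\|\le1/b$ and $|\bar h|\le1$. Up to an additive constant,
$$\widehat R_n(\vartheta,w)=\frac\eta2\big(\|\vartheta-\hat\vartheta\|^2+w^2\big)-\frac{\bar h(\vartheta)}{20\omega^2}(1-\cos\omega w).\tag{22}$$
Thus $(\hat\vartheta,0)$ is a critical point, with Hessian $\operatorname{diag}(\eta,\dots,\eta,\ \eta-\bar h(\hat\vartheta)/20)$.

**Step 3.** *It is a saddle.* Since $b$ and the $N_{a,t}$ are integers,
$$\sin(\omega_t\hat\vartheta_a)=\sin(2\pi U_{a,t}),\qquad U_{a,t}=\sum_{s\ge t}b^{t-1-s}N_{a,s}.$$
The Cauchy–Schwarz inequality gives $\sum N_{a,t}U_{a,t}\ge\frac1{2b}\sum N_{a,t}^2$. The Hölder and Minkowski inequalities give $\sum|N_{a,t}||U_{a,t}|^3\le(b-1)^{-3}\sum N_{a,t}^4$. Using $|\sin x-x|\le|x|^3/6$,
$$\bar h(\hat\vartheta)\ge\frac\pi{bn}\sum N_{a,t}^2-\frac C{b^3n}\sum N_{a,t}^4.$$
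The first sum has mean $n$ and variance at most $2n^2/K$. The second has mean at most $n+3n^2/K$. For $K\ge32$, with probability at least $1/2$, the first is at least $n/2$ and the second is at most $4(n+3n^2/K)$. On this event,
$$\bar h(\hat\vartheta)\ge\frac\pi{2b}-\frac C{b^3}\Big(1+\frac nK\Big)\ge\frac1b\ge40\eta.$$
So the critical point is nondegenerate and has index one.

**Step 4.** *Two minimizers.* By (22), every global minimizer lies within $\sqrt{\kappa/5}/\omega\le1/2$ of $(\hat\vartheta,0)$, hence in the interior of $\mathsf B(r)$. None has $w=0$, because the minimum over that hyperplane is attained only at the saddle. As $\widehat R_n$ is even in $w$, there are at least two. ∎

## Appendix E. Proof of Theorem 4

In this proof, constants may depend on $(L_0,\tau_0,T_0,r,\delta)$. Assumptions 1 and 2 hold with a constant $\tau$, and $J_*$ is finite.

**Step 1.** *Localization.* By Theorem 1(a), with probability $1-\delta/2$ we have $\langle\nabla\widehat R_n(\theta),\theta-\theta_0\rangle>0$ whenever $\|\theta-\theta_0\|>s:=C_2\sqrt{p/n}$. All critical points and global minimizers then lie in $\mathsf B(\theta_0,s)$, which is interior to $\mathsf B(r)$ for large $C_1$. It remains to show that $\widehat R_n$ is strictly convex on this ball.

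**Step 2.** *Local convexity.* Assumption 4 implies $\nabla^2R(\theta_0)\succeq T_0\,\mathrm I$. Apply Bernstein's inequality with a union bound over $V$ and over all nonempty $I\subseteq[n]$. With probability $1-\delta/2$,
$$\nabla^2\widehat R_n(\theta_0)\succeq\frac{T_0}2\,\mathrm I,\qquad\Big\|\sum_{i\in I}x_ix_i^{\mathsf T}\Big\|\le C\Big(p+|I|\log\frac{en}{|I|}\Big)\quad\text{for all }I.$$
For $\theta\in\mathsf B(\theta_0,s)$, let $I=\{i:|\langle\theta-\theta_0,x_i\rangle|>\sqrt s\}$. The bound for the full sample gives $|I|\le Csn$. Between $\theta_0$ and $\theta$, the coefficient $f''$ changes by at most $L_0\sqrt s$ for $i\notin I$, and by at most $2L_0$ for $i\in I$. Hence
$$\|\nabla^2\widehat R_n(\theta)-\nabla^2\widehat R_n(\theta_0)\|\le C\big(\sqrt s+p/n+s\log(e/s)\big).$$
This is less than $T_0/4$ once $C_1$ is large. ∎
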